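# The Curse of Dimensionality for Kernel Machines with Several Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian kernel machine centered on points of the Boolean cube needs $2^{d-1}$ Gaussians to represent $d$-bit parity when they all have the same width. We ask what each additional width is worth. With $k$ widths, $2\le k\le d$, we show that the minimum number of Gaussians is $2^{\Theta((d/k)\log k)}$. The upper bound is reached with any $k$ distinct widths, and the lower bound assumes nothing about the widths or the weights. In particular, a machine of polynomial size exists if and only if the number of widths is at least proportional to the dimension. We also show that a second width already gives an exponential saving, to $O(1.657^d)$ Gaussians.

## 1 Introduction

A Gaussian kernel classifier predicts with the sign of a function

$$f(x)=b+\sum_{i=1}^N\alpha_i\exp\left(-\frac{\|x-x_i\|^2}{\sigma_i^2}\right),\tag{1}$$

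whose centers $x_i$ are data points. In a standard support vector machine all the widths $\sigma_i$ are equal. Under this assumption, it is shown in (Bengio, Delalleau and Le Roux, 2005) that if the centers lie in $\{0,1\}^d$ and $f$ has the sign of parity on $\{0,1\}^d$, then $N\ge2^{d-1}$.

One may hope to avoid this limitation by combining kernels of several widths. Let $N_k(d)$ be the smallest $N$ for which eq. 1 represents parity, with centers in $\{0,1\}^d$ and at most $k$ distinct widths. A center may be used with several widths. We determine $\log N_k(d)$ up to absolute constant factors for all $k\le d$.

The upper bounds rest on the fact that Gaussians centered in a small Hamming ball can imitate one Gaussian multiplied by a polynomial. For the lower bound we construct a linear functional that is positive on every representation of parity but vanishes on the given Gaussians. Eliminating one width at a time uses about $\log N$ coordinates per width. The main work is to show that many widths can be eliminated together, with only about $\log N/\log k$ coordinates each.

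## 2 Parity with One Width and with Unrestricted Widths

The two ends of the trade-off are known. The equality $N_1(d)=2^{d-1}$ is theorem 4.5 and remark 4.6 of (Bengio, Delalleau and Le Roux, 2005). The closest later work is (Basu et al., 2008), where a polynomial with the sign of parity on $\{1,2\}^d$ is shown to need $2^d$ monomials if it is multilinear, and exactly $d+1$ if its degree is free. The construction there amounts to a bias and $d$ concentric Gaussians of different widths.

A similar gap between Boolean and real prototypes holds for nearest neighbor classifiers (Hajnal, Liu and Turán, 2022). The size of the weights in Gaussian networks is studied in (Kůrková and Sanguineti, 2016), and fixed and variable widths are compared, for questions such as universality, in (Kůrková and Kainen, 2014). We know of no earlier study of $N_k(d)$ between the two ends.

We borrow symmetrization from (Minsky and Papert, 1969). Dual certificates, and the matching of parity on consecutive Hamming layers, are used as in (Aspnes et al., 1994). We also need two standard inequalities (Hoeffding, 1963; McDiarmid, 1989):

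- (Chernoff) A binomial or hypergeometric variable with mean $\mu$ is at most $(1-\epsilon)\mu$ with probability at most $e^{-\epsilon^2\mu/2}$.
- (Azuma) If a function of a uniform permutation of $d$ items changes by at most $\Delta$ under any transposition, it exceeds its mean by $t$ with probability at most $e^{-t^2/(2d\Delta^2)}$.

## 3 Summary of the results

We will prove the following:

- *Any $k$ distinct widths suffice to represent parity with $2k\sum_{i\le d/2k}\binom di$ Gaussians* (theorem 4.2).
- *With two widths, $2^{d/2}\le N_2(d)\le d^{O(1)}(4\sqrt2-4)^d$* (propositions 4.3 and 5.3).
- *There are absolute constants $c_1,c_2>0$ such that $k^{c_1d/k}\le N_k(d)\le k^{c_2d/k}$ whenever $2\le k\le d$* (theorem 8.2). This is the main result. It implies that tuning the values of the widths can change only the constant in the exponent.
- *Polynomially many Gaussians suffice if and only if $k=\Omega(d)$* (corollary 8.3).

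## 4 Saving Bases with Several Widths

On the cube, the Gaussian with center $c$ and width $\sigma$ is $\gamma^{\mathrm{dist}(x,c)}$, where $\gamma=e^{-1/\sigma^2}$ and dist is the Hamming distance. Let $\chi$ be the $\pm1$-valued parity function. We say that $f$ **solves parity** if $\chi f>0$ on the cube. Write $V(d,R)=\sum_{i\le R}\binom di$.

### 4.1 An Arbitrary Set of Widths

**Lemma 4.1.** *Let $t=\mathrm{dist}(x,c)$ and let $P$ be a polynomial of degree at most $D$. Then $\gamma^tP(t)$ is a linear combination of the Gaussians with parameter $\gamma$ centered within distance $D$ of $c$.*

*Proof.* Take $c=0$ and identify points with subsets of coordinates. We have

$$\gamma^{\mathrm{dist}(x,T)}=\gamma^{|x|}\prod_{i\in T}\gamma^{1-2x_i}.\tag{2}$$

Each $\gamma^{1-2x_i}$ is a non-constant affine function of $x_i\in\{0,1\}$. Hence the products with $|T|\le D$ span the polynomials of degree at most $D$ on the cube. □

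We also use a basic fact on linear recurrences. If $s_1,\dots,s_m$ are distinct and non-zero, the sequence $\sum_js_j^tP_j(t)$ with $\deg P_j\le D$ can take arbitrary values at $m(D+1)$ consecutive integers.

**Theorem 4.2.** *For any $k$ distinct widths, parity can be solved with at most $2kV(d,\lfloor d/2k\rfloor)$ Gaussians.*

*Proof.* Let $D=\lfloor d/2k\rfloor$ and $t=|x|$. Lemma 4.1, applied at $0$ and at the opposite vertex, provides all functions $\gamma_j^{t}P(t)$ and $\gamma_j^{-t}P(t)$ with $\deg P\le D$. The $2k$ numbers $\gamma_j^{\pm1}$ are distinct and $2k(D+1)\ge d+1$. So a sum of such functions equals $(-1)^t$ for $t=0,\dots,d$. □

### 4.2 Two Narrow Widths

For $k=2$, theorem 4.2 gives about $1.755^d$ Gaussians. Replacing the two opposite vertices by a covering code does better.

**Proposition 4.3.** $N_2(d)\le d^{O(1)}(4\sqrt2-4)^d$.

*Proof.* Let $R=\lfloor\theta d\rfloor$ with $\theta=1-1/\sqrt2$. A random choice gives a set $\mathcal C$ of at most $\lceil d2^d/V(d,R)\rceil$ points whose balls of radius $R$ cover the cube. Choose $\psi(t)=P_1(t)+2^tP_2(t)$, with degrees at most $\lfloor R/2\rfloor$, such that $\psi(t)=(-1)^t$ for $0\le t\le R$. Set

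$$f(x)=\sum_{c\in\mathcal C}\chi(c)\,\epsilon^{\mathrm{dist}(x,c)}\,\psi(\mathrm{dist}(x,c)).$$

Each codeword nearest to $x$ contributes $\chi(x)\epsilon^{\mathrm{dist}(x,\mathcal C)}$, and the others contribute higher powers of $\epsilon$. So $f$ solves parity for small $\epsilon$.

By lemma 4.1, $f$ uses at most $2|\mathcal C|V(d,\lfloor R/2\rfloor)$ Gaussians, with parameters $\epsilon$ and $2\epsilon$. By Stirling's formula, $V(d,R)/V(d,\lfloor R/2\rfloor)$ equals $((1+\sqrt2)/2)^d$ up to polynomial factors. □

## 5 Witnesses and a First Lower Bound

From now on the cube is $\{-1,1\}^d$, parity is $\chi(x)=\prod_ix_i$, and $\mathbb E$ is the uniform average. Define

$$\varphi_a(x)=\prod_i(1+a_ix_i).$$

The Gaussian $\gamma^{\mathrm{dist}(x,c)}$ is a positive multiple of $\varphi_{wc}$, where $w=(1-\gamma)/(1+\gamma)\in(0,1)$. We call $w$ itself the width. The bias is a multiple of $\varphi_0$. For every multi-affine polynomial $\nu$,

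$$\mathbb E[\nu\varphi_a]=\nu(a).\tag{3}$$

A **witness** is a non-zero multi-affine $\nu$ such that $\chi\nu\ge0$ on the cube. A product of witnesses on disjoint blocks of coordinates is a witness on their union. The basic examples are $a_i+u$ with $|u|\le1$, on one coordinate, and $2a_ia_j+a_i+a_j$, on two.

**Lemma 5.1.** *Let $A\subset\mathbb R^d$ be finite. Exactly one of the following holds: a linear combination of the $\varphi_a$, $a\in A$, solves parity, or a witness vanishes on $A$.*

*Proof.* By Gordan's theorem, a subspace contains no strictly positive vector if and only if it is orthogonal to a non-zero non-negative vector. Apply this to the span of the $\chi\varphi_a$ and use eq. 3. □

**Lemma 5.2.** *Let $S$ be a set of centers and $B$ a block of coordinates with $2^{|B|}>|S|$. For some $y\in\{-1,1\}^B$, the witness $\prod_{i\in B}(a_i+wy_i)$ vanishes at $wc$ for all $c\in S$.*

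*Proof.* Take a $y$ that is not the restriction to $B$ of any $c\in S$. □

**Proposition 5.3.** *If $N$ Gaussians with exactly $k$ widths and a bias solve parity, then $N\ge k\,2^{d/k-1}$ and $N\ge d$.*

*Proof.* Let $n_j$ Gaussians have the $j$-th width. Suppose $\sum_j(\lfloor\log_2n_j\rfloor+1)<d$. Apply lemma 5.2 on $k$ disjoint blocks and multiply by $a_i$ for each remaining coordinate. This witness vanishes on all the Gaussians and on the bias, contradicting lemma 5.1. So the sum is at least $d$. Conclude with the inequality of arithmetic and geometric means, and with $\lfloor\log_2n_j\rfloor+1\le n_j$. □

This bound lacks the factor $\log k$ in the exponent. To obtain it, we treat two arrangements of widths and then show that every large set of widths contains one of them.

In sections 6 to 8, **$q$ is an integer larger than a suitable absolute constant $q_0$, $H=q^5$, $D\ge1$ is an integer, and $S$ is a set of at most $q^D$ centers.**

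## 6 When the Widths are Spread Out

A set $W$ of $n=q^{15}$ widths is **spread** if there is a point $p\in[0,1]\setminus W$ such that each $w\in W$ is at distance at least $\lambda_w^H$ from $0$, from $1$ and from the other members of $W$, where $\lambda_w=|w-p|/4$.

We select a dominant Gaussian and build a witness around it. Gaussians of other widths are annihilated if their centers are near the selected center or its opposite, and are strongly damped otherwise.

**Theorem 6.1.** *If $W$ is spread and $d=144nD$, no function $f=\sum_{w\in W,\,c\in S}\alpha_{w,c}\varphi_{wc}$ solves parity.*

*Proof.* Suppose $f$ does. Put $s=d/q^7$, $\tau=d/(100q)$ and

$$M_w=(w+p)^{d/4}(2w+2w^2)^{d/4}\prod_{v\in W\setminus\{w\}}|w^2-v^2|^{18D}.$$

Let $\mu>0$ be the maximum of $|\alpha_{w,c}|M_w\lambda_w^\tau$, reached at $(u,c^*)$. After flipping coordinates, and negating $f$ if necessary, we may assume $c^*=(1,\dots,1)$. Identify each center with its set of negative coordinates, so that $c^*=\emptyset$.

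Let $\hat c$ be the smaller of $c$ and its complement. Call $c$ *near* if $|\hat c|<d/q$, and *far* otherwise. Fix a set $I$ of $s$ coordinates meeting every center of size greater than $s$. A random $I$ works, because $q^De^{-s^2/d}=q^De^{-144qD}<1$.

*Step 1: a random product.* Using a uniform permutation, divide the coordinates as follows:

- blocks $B_w^+$ and $B_w^-$ of size $18D$ for each $w\in W$, whose coordinates carry the factors $a_i-w$ and $a_i+w$ respectively;
- $d/4$ single coordinates, carrying factors $a_i+p$;
- $d/4$ pairs, carrying factors $2a_ia_j+a_i+a_j$.

Let $\kappa_w$ be the product of all factors except those of $B_w^\pm$. Then $|\kappa_w(wc^*)|=M_w$. At any point $wc$, each factor of $\kappa_w$ has absolute value in $[\lambda_w^{2H},4]$. We claim that some division has both of these properties:

(a) No block $B_w^\pm$ is contained in a set $\hat c\cup c'\cup I$, where $c,c'\in S$, $c$ is near and $|c'|\le s$.

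(b) $|\kappa_w(wc)|\le M_w\lambda_w^{d/(24q)}$ for all $w\in W$ and all far $c\in S$.

The sets in (a) have size at most $2d/q$. So (a) fails with probability at most $2nq^{2D}(2/q)^{18D}\le2(2^{18}/q)^D$.

For (b), let $Y=\log(|\kappa_w(wc)|/M_w)/\log(1/\lambda_w)$, and compare each factor at $wc$ with its value at $wc^*$. The contributions of $B_v^+$ and $B_v^-$ to the mean of $Y$ cancel. A single coordinate lies in $c$ with probability at least $1/q$, and then contributes the ratio $|w-p|/(w+p)\le1$. A pair is split by $c$ with probability at least $1/q$, and then contributes $w/(1+w)$. An unsplit pair contributes at most $1$. Since

$$\frac{|w-p|}{w+p}\cdot\frac w{1+w}\le\min\left(\tfrac12,|w-p|\right)\le\lambda_w^{1/3},$$

the mean of $Y$ is at most $-d/(12q)$. A transposition affects at most two factors, so it changes $Y$ by at most $6H$. By Azuma's inequality, (b) fails with probability at most $nq^De^{-q^3D/288}$. This proves the claim. Fix such a division.

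*Step 2: avoiding cancellation within the width $u$.* Let $\mathcal T$ consist of all subsets of the centers $c'\in S$ with $|c'|\le s$. Then $|\mathcal T|\le q^D2^s\le4^s$. For all $c\in S$,

$$\mathbf 1[c=\emptyset]=\sum_{T\in\mathcal T}(-1)^{|T|}\,\mathbf 1[c\cap I=\emptyset,\ T\subseteq c].$$

Hence some $T\in\mathcal T$ satisfies

$$\Big|\sum_c\alpha_{u,c}\,\kappa_u(uc)\,\mathbf 1[c\cap I=\emptyset,\ T\subseteq c]\Big|\ge4^{-s}|\alpha_{u,c^*}|M_u.\tag{4}$$

Let $Z$ be the union of $I$, $T$, $B_u^+$, $B_u^-$ and the pairs that meet $I\cup T$. Its size $z$ lies between $s$ and $5s$. Let $\kappa^\circ$ be the product of all factors outside $Z$, and define on $\{-1,1\}^Z$

$$h=\sum_c\alpha_{u,c}\,\kappa^\circ(uc)\,\varphi_{uc_Z}.$$

The sum in eq. 4 has the form $\sum_c\alpha_{u,c}\kappa^\circ(uc)\theta(c_Z)$ with $|\theta|\le4^z$. Expand $\theta$ into $2^z$ monomials, each with coefficient at most $4^z$ in absolute value. By eq. 3, the sum is at most $(8/u)^z\|h\|_\infty$ in absolute value.

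*Step 3: obtaining the wrong sign.* Since $2^z>|S|$, lemma 5.2 gives $\sum_x\omega(x)\chi(x)h(x)=0$, with weights $\omega(x)=\prod_{i\in Z}(1+uy_ix_i)\in[(1-u)^z,2^z]$. So some $x\in\{-1,1\}^Z$ has $\chi(x)h(x)\le-((1-u)/4)^z\|h\|_\infty$. With eq. 4 this gives

$$\chi(x)h(x)\le-4^{-s}\left(\frac{u(1-u)}{32}\right)^{5s}|\alpha_{u,c^*}|M_u\le-\lambda_u^{(10H+16)s}|\alpha_{u,c^*}|M_u\le-\mu,$$

because $(10H+16)s\le11d/q^2\le\tau$.

Consider the witness $\nu(a)=\kappa^\circ(a)\prod_{i\in Z}(a_i+x_i)$ and the sum $\mathbb E[\nu f]=\sum\alpha_{w,c}\nu(wc)$. The terms of width $u$ add up to $\chi(x)h(x)\le-\mu$.

Now let $w\ne u$. If $c$ is near, (a) shows that each of $B_w^\pm$ has a coordinate outside $\hat c\cup Z$. The factor of one of these two coordinates vanishes at $wc$, so $\nu(wc)=0$. If $c$ is far, (b) gives

$$|\nu(wc)|\le|\kappa_w(wc)|\,\lambda_w^{-2Hz}\,2^{z+36D}\le M_w\lambda_w^{d/(24q)-11d/q^2}\le M_w\lambda_w^{2\tau}.$$

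These terms therefore add up to at most $nq^D4^{-\tau}\mu<\mu$. We obtain $\mathbb E[\nu f]<0$, which is impossible when $f$ solves parity. □

## 7 When the Widths are Clustered

A set $W$ of $q^4$ widths is **clustered** if it splits into $r=q^3$ groups $W_g$ of size $q$, with numbers $\eta_g>0$ such that:

- $W_g$ has diameter at most $(\eta_g/2)^H$ and is at distance at least $\eta_g$ from the other groups;
- all of $W$ is at distance at least $\beta=\max_g\eta_g$ from $0$ and $1$.

Nearly equal widths allow huge coefficients to cancel, so the selection of a dominant Gaussian no longer works. We show instead that each group acts almost like a single width with a slightly enlarged set of centers. Throughout this section, $d=10^4q^4D$, $R=20qD$, and $S^+$ is the set of points within distance $R$ of $S$.

### 7.1 Locality in Spite of Cancellations

The bound in the next lemma involves the size of $F$ and not that of its coefficients.

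**Lemma 7.1.** *Let $F(x)=\sum_{j=1}^q\sum_{c\in S}\alpha_{j,c}\gamma_j^{\mathrm{dist}(x,c)}$, with $0\le\gamma_j\le\delta$ and $0<\delta\le1/4$. For $y\notin S^+$ we have $|F(y)|\le16^d\delta^D\|F\|_\infty$.*

*Proof.* By continuity, assume the $\gamma_j$ are positive and distinct. Identify each point with the set of coordinates where it differs from $y$. We write functionals as combinations of point evaluations, with the $\ell^1$ norm of the coefficients. It suffices to find a functional that annihilates $F$ and lies within $16^d\delta^D$ of evaluation at $y$.

*Step 1: a partition.* Let $L=q(D+1)$. We claim there is a partition of the coordinates into $A_*,A_0,A_1,\dots,A_q$, with $|A_*|=L$, such that for each $c\in S$:

(a) if $|c|\le q^2D$, then $|c\cap A_*|\le D$ and $|c\cap A_0|\ge L+2D$;

(b) if $|c|>q^2D$, then $|c\cap A_j|\ge D$ for $j=1,\dots,q$.

Choose $A_*$ uniformly. Send each other coordinate to $A_0$ with probability $1/2$, and to each of $A_1,\dots,A_q$ with probability $1/(2q)$. The first condition in (a) fails with probability at most $\binom L{D+1}(q^2D/d)^{D+1}\le q^{-D-1}$. Given $A_*$, the mean of $|c\cap A_0|$ is at least $9qD$, since $|c|>R$. In case (b), the mean of $|c\cap A_j|$ is at least $qD/4$. So each remaining condition fails with probability at most $e^{-qD/32}$, and a union bound proves the claim.

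*Step 2: a family of functionals.* On one coordinate, let $e_0$ and $e_1$ be evaluation at $y_i$ and at $-y_i$. For complex $|z|\le1/2$, put

$$\ell_0(z)=\frac{e_0-ze_1}{1-z^2},\qquad\ell_1(z)=\frac{z(e_1-ze_0)}{1-z^2},$$

$$\Psi_{A,t}(z)=\sum_{X\subseteq A,\ |X|<t}\ell_1(z)^{\otimes X}\otimes\ell_0(z)^{\otimes(A\setminus X)}.$$

We have $\ell_0+\ell_1=e_0$, $\|\ell_0\|\le2$ and $\|\ell_1\|\le2|z|$. Therefore

$$\|e_0^{\otimes A}-\Psi_{A,t}(z)\|\le4^{|A|}|z|^t.\tag{5}$$

Apply $\Psi_{A,t}(z)$ to the factor on $A$ of a Gaussian $\gamma^{\mathrm{dist}(\cdot,c)}$. On a coordinate of $c$, the functional $\ell_0(z)$ yields $(\gamma-z)/(1-z^2)$. So the result vanishes at $z=\gamma$ to order at least $|c\cap A|-t+1$.

In particular, $\Lambda_j=\Psi_{A_j,D}(\gamma_j)$ annihilates the Gaussians of parameter $\gamma_j$ in case (b). It lies within $4^{|A_j|}\delta^D$ of $e_0^{\otimes A_j}$.

*Step 3: case (a), for all widths at once.* Let $\sum_{t<L}\Theta_tz^t$ be the Hermite interpolant of $\Psi_{A_0,L+D}(z)$ at $\gamma_1,\dots,\gamma_q$, each with multiplicity $D+1$. Let $U_t$ be the average of the evaluations at the $t$-element subsets of $A_*$. Define

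$$\Lambda_0=\sum_{t<L}\Theta_t\otimes U_t.$$

Take a Gaussian of parameter $\gamma_j$ in case (a). Applied to its factor on $A_0$, the interpolant gives a polynomial $Q(z)=\sum_tQ_tz^t$ that vanishes to order $D+1$ at $\gamma_j$. By eq. 2 and symmetrization, $U_t$ maps its factor on $A_*$ to $\gamma_j^tP(t)$, where $\deg P\le D$. So $\Lambda_0$ gives

$$\sum_tQ_tP(t)\gamma_j^t=\Big(P\big(z\tfrac{d}{dz}\big)Q\Big)(\gamma_j)=0.$$

To bound $\Lambda_0$, use eq. 5 and Cauchy's formula on the circle $|z|=2\delta$. Every divided difference of $e_0^{\otimes A_0}-\Psi_{A_0,L+D}$ of order less than $L$ at these nodes has norm at most $2^{L+D+1}4^{|A_0|}\delta^D$. The absolute values of the coefficients of the $L$ Newton basis polynomials add up to at most $2^L$. Hence $\Lambda_0$ lies within $8^{|A_0|+L}\delta^D$ of $e_0^{\otimes(A_0\cup A_*)}$.

The product $\Lambda_0\otimes\Lambda_1\otimes\dots\otimes\Lambda_q$ annihilates every term of $F$. Its distance to evaluation at $y$ is at most $2^{q+1}8^d\delta^D\le16^d\delta^D$. □

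### 7.2 Eliminating the Groups

**Theorem 7.2.** *If $W$ is clustered and $d=10^4q^4D$, no function $f=\sum_{w\in W,\,c\in S}\alpha_{w,c}\varphi_{wc}$ solves parity.*

*Proof.* Suppose $f$ does. Let $p_g=\max W_g$ and $\epsilon_g=\eta_g/2\le1/4$. For $w\in W_g$,

$$\varphi_{wc}=\sum_{y\in\{-1,1\}^d}\Big(\prod_i\frac{1+(w/p_g)c_iy_i}2\Big)\varphi_{p_gy}.$$

The coefficient is proportional to $\gamma^{\mathrm{dist}(y,c)}$, with $\gamma=(p_g-w)/(p_g+w)\le\epsilon_g^{H-1}$. Thus $f=\sum_{g,y}F_g(y)\varphi_{p_gy}$, and lemma 7.1 applies to $F_g$ with $\delta=\epsilon_g^{H-1}$. For large $q$ we have $\delta^D\le\epsilon_g^{8d}$. In particular, $|F_g|$ reaches its maximum in $S^+$.

Split $f=f^0+f^1$, where $f^0$ contains the terms with $y\in S^+$. Write $\|\cdot\|_1=\mathbb E|\cdot|$. Since $\|\varphi_{p_gy}\|_1=1$,

$$\|f^1\|_1\le\sum_g32^d\epsilon_g^{8d}\|F_g\|_\infty.\tag{6}$$

*Step 1: $f^1$ controls $f^0$.* Divide the coordinates into blocks $B_1,\dots,B_r$ of size $m=10^4qD$. Since $q^De^{-m/36}<1$, there is a point $y^*$ that differs from every $c\in S$ in at least $m/3$ coordinates of each block. Put $u_i=p_gy_i^*$ for $i\in B_g$. As $m/3-R>m/5$, we have:

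($*$) For $y\in S^+$, more than $m/5$ of the factors $a_i+u_i$, $i\in B_g$, vanish at $a=p_gy$.

So $\kappa=\prod_i(a_i+u_i)$ satisfies $\mathbb E[\kappa f^0]=0$. On the cube, $\beta^d\le\chi\kappa\le2^d$. Since $\chi f>0$, it follows that $\beta^d\|f\|_1\le\mathbb E[\kappa f]\le2^d\|f^1\|_1$, and thus

$$\|f^0\|_1\le(4/\beta)^d\|f^1\|_1.\tag{7}$$

*Step 2: $f^0$ controls its coefficients.* Fix $g$ and $y\in S^+$. In each block $B$, choose a subset $I$ of size $m/10$ such that every $c\in S$ with $\mathrm{dist}_B(c,y)\ge m/20$ differs from $y$ in more than $R$ coordinates of $I$. A random $I$ works by Chernoff's inequality, as the mean is at least $50qD$. Define

$$\pi_B(v)=\prod_{i\in I}\frac{1+y_iv_i}2\ \prod_{t=1}^{m/10}\Big(1-\frac{\mathrm{dist}_B(v,y)}t\Big).$$

Let $v\in S^+$ differ from $y$ on $B$. If $\mathrm{dist}_B(v,y)\le m/10$, the second product vanishes. Otherwise, a center within distance $R$ of $v$ has $\mathrm{dist}_B(c,y)\ge m/20$, and the first product vanishes.

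So $\pi=\prod_B\pi_B$ equals $1$ at $y$ and $0$ on the rest of $S^+$. Moreover $|\pi|\le2^d$ on the cube. Its multi-affine expansion $\sum_T\hat\pi_T\prod_{i\in T}v_i$ therefore has $\sum_T|\hat\pi_T|\le4^d$, and only involves sets $T$ with at most $m/5$ elements in each block.

Let $u_i'=0$ on $B_g$ and $u_i'=u_i$ elsewhere, and put

$$\nu(a)=\sum_T\hat\pi_T\prod_{i\notin T}(a_i+u_i')\prod_{i\in T}\Big(p_g+\frac{u_i'a_i}{p_g}\Big).$$

By ($*$), $\nu(p_{g'}v)=0$ for $g'\ne g$ and $v\in S^+$. Also $\nu(p_gv)=\pi(v)\prod_i(p_gv_i+u_i')$, and each factor $p_gv_i+u_i'$ has absolute value at least $\eta_g$. Hence $|\mathbb E[\nu f^0]|\ge\eta_g^d|F_g(y)|$. On the cube $|\nu|\le(8/\eta_g)^d$, so

$$\|F_g\|_\infty\le(8/\eta_g^2)^d\|f^0\|_1.\tag{8}$$

*Step 3: the contradiction.* Combine eq. 6, 7 and 8, using $\beta\ge\eta_g$ and $2^{10}\eta_g^{-3}\le\epsilon_g^{-7}$:

$$\|f^0\|_1\le\sum_g\big(2^{10}\eta_g^{-3}\epsilon_g^8\big)^d\|f^0\|_1\le r\,4^{-d}\|f^0\|_1.$$

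Thus $f^0=0$. By eq. 8 every $F_g$ is zero, so $f=0$, which does not solve parity. □

## 8 General Lower Bound Argument

It remains to show that the two arrangements account for almost all the members of any large set of widths.

**Lemma 8.1.** *Every set of at least $q^{65}$ widths contains a spread subset or a clustered subset.*

*Proof.* Suppose it has no spread subset, and recall that $n=q^{15}$. We first prove a claim: *if $4n^2m$ of the widths lie in an open interval $J\subseteq(0,1)$, then for some $\eta>0$, $m$ of them form a set of diameter at most $(\eta/2)^H$ at distance at least $\eta$ from both endpoints of $J$.*

At least half of these widths have the same nearest endpoint $p$. Sort those into dyadic classes $\eta\le|w-p|<2\eta$. If $2n$ classes were non-empty, one point from every second class would give a spread set. So some class contains at least $nm$ widths.

Cover this class greedily from left to right by intervals of length $(\eta/2)^H$, each starting at one of its points. This length exceeds $(|w-p|/4)^H$ throughout the class, so $n$ starting points would form a spread set. Fewer than $n$ intervals are therefore used, and one of them contains $m$ widths. This proves the claim.

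Apply the claim to $J=(0,1)$ with $m=r(4n^2q+1)+1$, for which $4n^2m\le q^{65}$. We obtain a set $X$ whose diameter is at most its distance to $\{0,1\}$. Use $r+1$ points of $X$ as endpoints of $r$ disjoint open intervals, each containing $4n^2q$ points of $X$. The claim, with $m=q$, gives a group $W_g$ and a number $\eta_g\le\mathrm{diam}(X)$ in each interval. These groups form a clustered set. □

**Theorem 8.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $2\le k\le d$,*

$$k^{c_1d/k}\le N_k(d)\le k^{c_2d/k}.$$

*Proof.* Theorem 4.2 gives $N_k(d)\le2k(2ek)^{d/2k}$, which implies the upper bound.

For the lower bound, let $f$ solve parity with $N$ Gaussians and at most $k$ widths. Put $q=\lfloor k^{1/66}\rfloor$. If $q\le q_0$, then $k$ is bounded, and proposition 5.3 gives $N\ge\max(2,2^{d/k-1})\ge2^{d/2k}$. If $d<20002k$, the same proposition gives $N\ge d\ge k$. Either bound suffices in its case, so assume $q>q_0$ and $d\ge20002k$.

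Let $S$ be the set of centers, and let $D$ be the least positive integer with $|S|\le q^D$. By lemma 8.1, the widths split into spread sets, clustered sets and fewer than $q^{65}$ remaining widths. Suppose that $d\ge10001kD$. We can then assign disjoint blocks of coordinates as follows:

- $144|W|D$ coordinates to each spread set $W$;
- $10^4|W|D$ coordinates to each clustered set $W$;
- $qD$ coordinates to each remaining width.

The last kind uses fewer than $q^{66}D\le kD$ coordinates in total, so at least one coordinate is left over.

Project $S$ on each block. Theorem 6.1 or 7.2 together with lemma 5.1, or else lemma 5.2, gives a witness on the block that vanishes on all the Gaussians of the widths assigned to it. Multiply these witnesses, and multiply by $a_i$ for each coordinate left over. The result is a witness that vanishes on every term of $f$, including the bias. This contradicts lemma 5.1.

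Hence $D>d/(10001k)\ge2$, and

$$N\ge|S|>q^{D-1}\ge q^{d/(20002k)}.$$

Since $q\ge k^{1/132}$, the theorem follows. □

**Corollary 8.3.** *Let $1\le k=k(d)\le d$. Then $N_k(d)=d^{O(1)}$ if and only if $k=\Omega(d)$.*

*Proof.* For $k\le\sqrt d$, proposition 5.3 gives $N_k(d)\ge2^{\sqrt d-1}$. For $k>\sqrt d$, theorem 8.2 gives $N_k(d)=d^{\Theta(d/k)}$. □

**Example 8.4.** With about $d/\log d$ widths, proposition 5.3 leaves room for a machine of polynomial size. The true size is $d^{\Theta(\log d)}$.

**Remark 8.5.** When $d\ge20002k$, the lower bound holds for the number of distinct centers. For $q>q_0$ this is what was proved, and for bounded $k$ the proof of proposition 5.3 gives $|S|\ge2^{d/k-1}$. It therefore also bounds the number of support vectors for any kernel that is a linear combination of $k$ Gaussian kernels, even one fitted to the data.

## 9 Conclusion

Several widths reduce the cost of parity, and we have determined the rate: with $k$ of them, the logarithm of the required number of Gaussians is of order $(d/k)\log k$. Any fixed number of widths leaves the cost exponential, and any sublinear number leaves it superpolynomial.

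The constants remain open. Our $c_1$ is very small, whereas theorem 4.2 gives the constant $1/2$ when both $k$ and $d/k$ are large. For two widths, the exponential growth rate lies between $\sqrt2$ and $4\sqrt2-4$, and we do not know its value.

## References

Aspnes, J., Beigel, R., Furst, M., and Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica*, 14(2):135–148.

Basu, S., Bhatnagar, N., Gopalan, P., and Lipton, R. J. (2008). Polynomials that sign represent parity and Descartes' rule of signs. *Computational Complexity*, 17(3):377–406.

Bengio, Y., Delalleau, O., and Le Roux, N. (2005). The curse of dimensionality for local kernel machines. Technical Report 1258, Université de Montréal.

Hajnal, P., Liu, Z., and Turán, G. (2022). Nearest neighbor representations of Boolean functions. *Information and Computation*, 285. arXiv:2004.01741.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

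Kůrková, V. and Kainen, P. C. (2014). Comparing fixed and variable-width Gaussian networks. *Neural Networks*, 57:23–28.

Kůrková, V. and Sanguineti, M. (2016). Model complexities of shallow networks representing highly varying functions. *Neurocomputing*, 171:598–604.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
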